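# The Smoothed Complexity of the Graph Shift-type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph Shift (GS) Algorithm finds a dense subgraph by alternately expanding and shrinking a vertex set. It stops after very few rounds on random data, but its convergence theory does not count rounds. We determine how much randomness makes the number of rounds polynomial. Let the edge weights of an arbitrary $n$-vertex graph be independent, lie in $[0,1]$, and have densities at most $\phi$. If $\phi=O(\sqrt{\log n})$, the longest run, over all starting points and all expansion rules, has polynomial expected length. If $\phi$ exceeds a fixed power of $\log n$, it can have superpolynomial length. Runs of length $2^{\Omega(n^{1/7})}$ survive an inverse-polynomial perturbation of every weight of a complete graph. Thus the GS Algorithm, unlike $k$-means, has no smoothed bound polynomial in $n$ and $\phi$. The reason is that a suitable choice of subgraph cancels the noise to exponential precision.

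**Keywords:** the Graph Shift Algorithm; dominant sets; smoothed analysis; standard quadratic optimization.

## 1. Introduction

The Graph Shift (GS) Algorithm of Liu and Yan [12] seeks dense subgraphs, called modes, as local maximizers of a quadratic form on the simplex. It descends from the Dominant Sets and Pairwise Clustering method [18], which runs replicator dynamics on the whole graph. The GS Algorithm instead works on a small subgraph and enlarges it whenever an outside vertex improves the objective.

Fan and Cao [9] studied its convergence through Zangwill's theorem. Their aim was to guarantee that a local maximum is reached in finitely many rounds. On random matrices with up to 3000 vertices they observed between two and four rounds on average, and they inferred that the cost stays under control. Zangwill's theorem concerns accumulation points and cannot quantify this. Worst-case theory points the other way: finding a Karush–Kuhn–Tucker (KKT) point of a quadratic on the simplex is CLS-complete [10], and finding a local optimum of a quadratic on a polytope is NP-hard [1].

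For related algorithms, such gaps have been closed by smoothed analysis [20]. The $k$-means method takes a number of steps polynomial in the input size and the inverse noise level [4]. So does the flip algorithm for Max-Cut on complete graphs, from every initial cut [3], and a quasi-polynomial bound holds on arbitrary graphs [8]. A superpolynomial smoothed lower bound is known for the 3-flip neighborhood [14].

The flip analysis does not transfer to the GS Algorithm. The value of a cut is linear in the weights, so vertices that do not move can be cancelled from the analysis. The value of a mode is a rational function of the weights. Vertices that never leave the subgraph change the interactions among all the others, through a Schur complement.

We show that this effect decides the question. Under strong noise every mode is small, so the stationary vertices can be chosen in few ways. Under weak noise they can be chosen in so many ways that one choice undoes the noise.

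Our contributions are as follows.

1. On every graph, the expected length of the longest run is at most $n^{O(1)}e^{O(\phi^2)}$. The algorithm almost surely ends at a strict local maximizer (Theorem 1).
2. Without noise, the GS Algorithm can take $2^{\Omega(n)}$ rounds from a single vertex (Theorem 2).
3. Under inverse-polynomial noise on all weights, it can still take $2^{\Omega(n^{1/7})}$ rounds from a suitable start (Theorem 3).
4. The bounds in items 1 and 3 hold for every GS-type algorithm. The boundary of polynomial behavior therefore lies at polylogarithmic $\phi$ (Corollary 1).

Section 2 describes the algorithm and the noise model. Section 3 maps its runs to a spin system. Section 4 proves the theorems, and Section 5 treats other GS-type algorithms. Section 6 discusses the experiments of [9], and Section 7 concludes. The lemmas and propositions are proved in the appendices.

## 2. Preliminaries

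### 2.1 Rationale of the GS Algorithm

An *affinity matrix* is a symmetric $n\times n$ matrix $A$, $n\ge2$, with zero diagonal and entries in $[0,1]$. The objective is
$$g(x)=x^TAx\qquad\text{on}\qquad \Delta^n=\{x\ge0:\mathbf 1^Tx=1\}.$$
Let $\sigma(x)$ be the support of $x$. The *residual* of vertex $j$ is $v_j(x)=(Ax)_j-g(x)$, and $j$ is a *violator* if $v_j(x)>0$. The point $x$ is *stationary* if its residuals vanish on $\sigma(x)$.

A set $S$ is *concave* if $d^TAd\le0$ for all $d$ supported on $S$ with $\mathbf 1^Td=0$. A *subgraph mode* is a stationary point with concave support. Equivalently, it is a local maximizer of $g$ on the face spanned by its support. By concavity it is then a global maximizer on that face.

### 2.2 Mapping definition

Let $x$ be stationary and let $N$ be a nonempty set of violators. Let $u\in\Delta^n$ be supported on $N$, with $u_j$ proportional to $v_j(x)$. The *Neighborhood Expansion* $C_N(x)$ is the maximizer of $g$ on the segment $[x,u]$.

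For $g(x)>0$, the *Replicator Dynamics* is the map
$$B(x)_i=x_i(Ax)_i/g(x).$$
The Baum–Eagon inequality [5] states that $g(B(x))\ge g(x)$, with equality only if $B(x)=x$. Since $B$ is continuous where $g>0$, every accumulation point of an orbit is stationary.

### 2.3 Procedure, stopping criterion and noise

A *round* of the GS Algorithm expands by all violators, then iterates $B$ and passes to the limit. Any accumulation point will do. The algorithm stops when there is no violator.

As in [9, 12], each round is meant to end at a subgraph mode. If the dynamics stops at a saddle, we finish the round with the finite procedure of Section 5. This never happens in our lower bounds.

**Definition 1.** A *run* of length $T$ is a sequence of subgraph modes $x^0,\dots,x^T$ such that, for each $t<T$, some nonempty set $N$ of violators of $x^t$ satisfies
$$\sigma(x^{t+1})\subseteq\sigma(x^t)\cup N,\qquad g(x^{t+1})\ge g(C_N(x^t)).$$
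The run is *complete* if $x^T$ has no violator. Let $L(A)$ be the largest length of a run.

We use the bounded-density model of smoothed analysis [7]. The matrix $A$ is *$\phi$-smooth* if, for some fixed graph, the edge weights are independent with densities at most $\phi$ on $[0,1]$, and all other entries are zero. As in [3, 8], the maximum over starting points is taken after the weights are drawn.

## 3. Mapping from the GS Algorithm to a Spin System

### 3.1 Two lemmas

A *spin system* has states $s\in\{\pm1\}^m$, symmetric integer couplings $c_{ij}$ with $c_{ii}=0$, and fields $h_i(s)=\sum_jc_{ij}s_j$. Spin $i$ is *unhappy* if $s_ih_i(s)<0$. The first lemma is a variant of the Max-Cut constructions in [14, 15].

**Lemma 1.** *For every $r\ge1$ there is a spin system with $m=7r+3$ and $\sum_j|c_{ij}|\le\Lambda:=8^{r+2}$ for all $i$, together with states $s^0,\dots,s^T$, $T\ge3^r$, having the following properties. No field vanishes at any $s^t$. For $t<T$, exactly one spin of $s^t$ is unhappy, and flipping it gives $s^{t+1}$.*

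The second lemma is a nonlinear version of the fact that random subset sums approximate a target to exponential precision [6, 13].

**Lemma 2.** *Let $0<\rho\le0.01$, and let $\ell\ge2$ satisfy $2^{\ell-1}\ge(2\sqrt{\ell D}/\rho)^D$. Let $\gamma_{i,j}$, for $i\le\ell$ and $j\le100\ell$, be independent standard Gaussian vectors in $\mathbb R^{D'}$. Let $\Pi:\mathbb R^{D'}\to\mathbb R^D$ have orthonormal rows.*

*For each selection $\omega\in[100\ell]^\ell$, let $e_\omega:\mathbb R^{\ell D'}\to\mathbb R^D$ have supremum norm and Lipschitz constant at most $1/(1000D)$. Then, with probability at least $0.9$, some $\omega$ satisfies*
$$\Big\|\sum_{i=1}^\ell\Pi\gamma_{i,\omega_i}+e_\omega(\gamma_{1,\omega_1},\dots,\gamma_{\ell,\omega_\ell})\Big\|\le\rho .$$

### 3.2 Mapping

Put $M=\mathbf 1\mathbf 1^T-2A$. For $x\in\Delta^n$ with $x^TMx>0$, put $y=x/(x^TMx)$. Then
$$g(x)=\frac12\Big(1-\frac1{\|y\|_1}\Big),\qquad v_j(x)=\frac{1-(My)_j}{2\|y\|_1}.\tag{1}$$

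For disjoint vertex sets $R$ and $W$ with $M_{RR}$ invertible, define
$$M^R=M_{WW}-M_{WR}M_{RR}^{-1}M_{RW},\qquad b^R=\mathbf 1-M_{WR}M_{RR}^{-1}\mathbf 1 .$$
If $x$ is stationary and $R\subseteq\sigma(x)\subseteq R\cup W$, eliminating $y_R$ gives
$$(My-\mathbf 1)_W=M^Ry_W-b^R.\tag{2}$$
So, while $R$ stays in the support, the vertices of $W$ interact through $M^R$ and $b^R$.

Take the system of Lemma 1 with $r\ge3$. Let $W=[m]\times\{\pm1\}$, $q=|W|=2m$ and $\theta=1/(20\Lambda^2)$. Define
$$M^*_{(i,\xi),(j,\xi')}=\begin{cases}1,&i=j,\\-\theta\,\xi\xi'c_{ij},&i\ne j.\end{cases}\tag{3}$$

The *classes* of $R\cup W$ are the pairs $\{(i,1),(i,-1)\}$ and the singletons of $R$. Let $M^0_{uv}=1$ if $u$ and $v$ lie in the same class, and $M^0_{uv}=0$ otherwise. We say that $R$ *carries the spin system* if three conditions hold.

**1) Coarse structure.** On $R\cup W$, the entries of $M-M^0$ have absolute value at most $1/(10n^2)$.

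On the set $S(s)=R\cup\{(i,s_i):i\le m\}$, the matrix $M-I$ then has absolute row sums at most $1/(10n)$. This block of $M$ is positive definite, and its inverse maps $\mathbf 1$ to a positive vector. Hence $S(s)$ supports a unique stationary point $x(s)$, which is a subgraph mode.

**2) Fine structure.** For some $a,b\in[1/2,1]$, the entries of $M^R-aM^*$ and $b^R-b\mathbf 1$ have absolute value at most $2^{-q}$.

**3) Isolation.** No vertex outside $R\cup W$ is a violator of any $x(s)$.

| GS Algorithm | | Spin system |
|---|---|---|
| subgraph mode $x(s)$ | $\sim$ | state $s$ |
| violator $(i,-s_i)$ | $\sim$ | unhappy spin $i$ |
| round | $\sim$ | flip |

*Table 1. Mapping between the GS Algorithm and the spin system.*

## 4. Convergence of the GS Algorithm

Propositions 1–4 prepare the upper bound. The first two describe runs in general.

**Proposition 1.** *A round that expands $x$ by $N$ increases $g$ by at least $v_j(x)^2/(2n)$ for every $j\in N$. No support occurs twice in a run, so $L(A)<2^n$.*

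**Proposition 2.** *For $\phi$-smooth $A$, the following holds almost surely for every subgraph mode $x$ with $g(x)>0$. Its support $S$ is a clique, and $g$ is strictly concave on the face of $S$. In particular $x=x^S$ is determined by the weights inside $S$. Moreover, $v_j(x)\ne0$ for all $j\notin S$.*

The next estimate is auxiliary. Support sizes for random matrices were studied by Kingman [11] and Pittel [19].

**Proposition 3.** *For $\phi$-smooth $A$, let $K$ be the largest size of a concave clique. For every $k\ge2$,*
$$\Pr[K\ge k]\le n^k\big(20\phi/\sqrt k\big)^{k(k-1)/2}.$$

This alone gives only the quasi-polynomial bound $L(A)\le n^K$. The improvement comes from excluding long stretches of slow progress.

**Proposition 4.** *Let $A$ be $\phi$-smooth, let $1\le w\le k$ be integers, and put*
$$\tau=\frac1{8\phi n^2},\qquad H=\Big\lceil\Big(\frac{2ek}{w}\Big)^w\Big\rceil,\qquad \varepsilon=\frac{\tau}{\phi Hn^{2+2k/w}}.$$
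*Outside an event of probability at most $n^{-k}$, the following holds in every run. Any $kH$ consecutive rounds whose modes have value at least $\tau$ and support size at most $k$ include a round that gains more than $\varepsilon^2/(2n)$.*

**Theorem 1.** *There is an absolute constant $C_0$ such that every $\phi$-smooth matrix satisfies*
$$\mathbb E\,L(A)\le n^{C_0\psi\log(2\psi)},\qquad \psi=1+\frac{\phi}{\sqrt{\log n}}.$$
*In particular, $\mathbb E\,L(A)\le n^{O(1)}e^{O(\phi^2)}$. Almost surely, every complete run with positive final value ends at a strict local maximizer of $g$ on $\Delta^n$.*

*Proof.* Take $k=\lceil1600\phi^2+10\log_2n\rceil$ and $w=\lceil\sqrt{k\log_2n}\,\rceil$. All modes of a run after the first have positive value. Propositions 1 and 2 therefore give $L(A)\le n^K$.

For $k'\ge k$, Proposition 3 gives
$$\Pr[K\ge k']\le n^{k'}2^{-k'(k'-1)/2}\le n^{-4k'}.$$
So the event $K>k$ contributes at most 1 to $\mathbb E\,L(A)$. When $K\le k$, the exceptional event of Proposition 4 contributes at most $n^kn^{-k}=1$.

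A subgraph mode maximizes $g$ on its face, so its value is at least half of every weight in its support. Hence a mode with $0<g<\tau$ is supported on a clique whose weights are all below $2\tau$. The expected number of such cliques is at most
$$\sum_{j\ge2}n^j(2\phi\tau)^{j(j-1)/2}\le\sum_{j\ge2}2^{-j}\le1.$$

Proposition 4 applies to the rest of the run. Since $g\le1$,
$$\mathbb E\,L(A)\le4+kH\big(1+2n/\varepsilon^2\big).$$
The logarithm of the right side is
$$O\Big(\log(n\phi)+w\log\frac{2ek}{w}+\frac kw\log n\Big)=O\big(\psi\log(2\psi)\log n\big).$$
The second bound follows from $\psi\log(2\psi)=O(1+\phi^2/\log n)$.

At the end of a complete run, Proposition 2 gives strict concavity on the support and strictly negative residuals outside it. These are the second-order sufficient conditions for a strict local maximizer. ∎

Propositions 5 and 6 prepare the lower bounds. The first validates Table 1.

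**Proposition 5.** *If $R$ carries the spin system, every complete run from $x(s^0)$ begins with $x(s^0),\dots,x(s^T)$. In each of these rounds of the GS Algorithm, the Replicator Dynamics converges to the next mode.*

The second shows that any small matrix can be reproduced, to exponential precision, inside a perturbed instance.

**Proposition 6.** *Let $q$ be large and put $n=q+400q^6(q+1)$. Let $M^*$ be any symmetric $q\times q$ matrix with unit diagonal and entries in $[-1,1]$. Let $Z$ be any random symmetric $n\times n$ matrix with zero diagonal and entries of absolute value at most $n^{-22}$.*

*Then there are a deterministic matrix $\bar A$ and a set $W$ of $q$ vertices with the following properties. The matrix $A=\bar A+Z$ is always an affinity matrix. With probability at least $0.8$, some set $R$ satisfies condition 2) for $M^*$. If $M^*$ is the matrix (3), this $R$ carries the spin system.*

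**Theorem 2.** *For every $r\ge3$ there is an affinity matrix on $14r+7$ vertices on which the GS Algorithm, started at a certain vertex, takes more than $3^r$ rounds.*

*Proof.* On $W$ take $M=M^*$, and let $R=\emptyset$. Add a hub joined with weight $1/8$ to the vertices of $S(s^0)$ and to no others. Conditions 1) and 2) hold because $\theta\Lambda\le1/(10n^2)$. Condition 3) holds because $g(x(s))>1/8$.

Start at the hub. The expansion moves toward the uniform vector $u$ on $S(s^0)$. Along this segment $g$ equals $t(1-t)/4+t^2g(u)$, which is increasing because $g(u)>1/4$. So the expansion returns $u$.

We have $1/(u^TMu)\ge m-0.1$. By (1) and estimate (4) of Appendix F, the only stationary point in this face with value at least $g(u)$ is $x(s^0)$. The first round ends there, and Proposition 5 applies. ∎

**Theorem 3.** *For each large $r$ there is $n=\Theta(r^7)$ with the following property. For every noise matrix $Z$ as in Proposition 6, there is an affinity matrix $\bar A$ such that, with probability at least $0.8$, the matrix $\bar A+Z$ has a subgraph mode from which every complete run has length at least*
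$$3^r=2^{\Omega(n^{1/7})}.$$

*Proof.* Apply Proposition 6 to the matrix (3), with $q=14r+6$. Then apply Proposition 5. ∎

Every off-diagonal weight may be perturbed in Theorem 3. This is the complete-graph setting in which the flip algorithm is polynomial [3].

## 5. Convergence for Other GS-type Algorithms

Our bounds depend neither on which violators are admitted nor on how the support is shrunk. We call an algorithm *GS-type* if it produces a complete run from any given subgraph mode. This notion differs from the axiomatic one in [9]. It includes rules that admit a single violator, chosen greedily, randomly or arbitrarily.

**Corollary 1.** *For a GS-type algorithm, let $\mathcal L(n,\phi)$ be the supremum, over $\phi$-smooth distributions, of the expected number of rounds from the worst start. There is an absolute constant $c>0$ such that, for large $n$ and $\phi$,*
$$\exp\big(c\min\{n^{1/7},\phi^{1/154}\}\big)\le\mathcal L(n,\phi)\le n^{C_0\psi\log(2\psi)}.$$
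*Thus $\mathcal L$ is polynomial for $\phi=O(\sqrt{\log n})$ and superpolynomial for $\phi\ge(\log n)^{155}$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take the largest size $n_0\le\min\{n,\phi^{1/22}\}$ allowed in Theorem 3. Use independent noise uniform on $[-n_0^{-22},n_0^{-22}]$, and add $n-n_0$ isolated vertices. ∎

The shrinking phase can be made finite. At a point $x$, repeat the following.

- If $g$ is not strictly concave on the face of $\sigma(x)$, choose $d\ne0$ supported there with $\mathbf 1^Td=0$ and $d^TAd\ge0$. Choose its sign so that $d^TAx\ge0$, and move along $d$ to the boundary.
- Otherwise, move toward the maximizer of $g$ on the affine hull of the face. Stop on reaching it or the boundary.

No step decreases $g$. Each step either removes a vertex or ends at a subgraph mode. A round therefore costs $O(n^4)$ arithmetic operations, and Theorem 1 gives the following.

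**Corollary 2.** *Let $\phi=O(\sqrt{\log n})$. From every non-isolated vertex, the GS Algorithm with this shrinking procedure finds an exact strict local maximizer in an expected polynomial number of arithmetic operations.*

## 6. Relation to the Experiments

We ran no new experiments. The fully dense, partially dense and block tridiagonal matrices of [9] place uniform weights on three kinds of graph. They correspond to $\phi=1$, so Theorem 1 covers all three. The observed counts are far below our bound, which allows the worst start and the worst rule. Theorem 3 shows that this uniform guarantee does not extend to structured data with slight noise.

Our bounds count rounds, called $m$ in [9]. They do not count the replicator steps inside a round. Related multiplicative dynamics can be exponentially slow [2], and Corollary 2 avoids these steps.

## 7. Conclusions and Future Work

GS-type algorithms reach a strict local maximizer in polynomially many rounds when the noise has width at least of order $1/\sqrt{\log n}$. They can fail to do so when its width is a large inverse power of $\log n$. Both facts come from the number of ways to choose the vertices that stay in the subgraph.

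Two questions remain. First, the exponents $1/2$ and $155$ in Corollary 1 are far apart, and we did not optimize the second. Second, the start in Theorem 3 depends on the noise. We do not know whether runs started at single vertices are polynomial under inverse-polynomial noise on sparse graphs.

## Appendix A. Proof of Lemma 1

Level 0 is a single spin, which counts as both its first and its last spin. Each level $i=1,\dots,r$ has seven spins
$$p_1,\ u_1,\ p_2,\ u_2,\ p_3,\ u_3,\ p_4,$$
with $p_1$ first and $p_4$ last. Put $K_i=8^i$ and $(\chi_1,\chi_2,\chi_3)=(1,-1,1)$. At level $i$, for $l=1,2,3$, couple

- $u_l$ to each of $p_l$ and $p_{l+1}$, with weight $(8-2l)K_i$;
- $p_l$ to the first spin of level $i-1$, with weight $\chi_lK_i$;
- $u_l$ to the last spin of level $i-1$, with weight $\chi_l$.

Add two anchors coupled to each other with weight $2K_{r+1}$. Couple one of them to the first spin of level $r$ with weight $K_{r+1}$. In $s^0$ the anchors are $+1$ and all other spins are $-1$. The fields of the anchors stay positive.

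*Claim.* Suppose all spins of levels at most $i$ equal $-\xi$, and the remaining spins are frozen. Suppose the frozen spins contribute $\xi K_{i+1}$ to the field of the first spin of level $i$, and a further amount of absolute value at most 3 to the field of its last spin. Then, within levels at most $i$, exactly one spin is unhappy at each step until all equal $\xi$. At that point none is unhappy. No field vanishes, and the last spin of level $i$ flips only in the final step.

For $i=0$ the claim follows from $8>3$. For $i\ge1$, comparing weights gives three facts.

- The field of $p_1$ has sign $\xi$.
- The field of $p_{l+1}$ has the sign of $u_l$.
- The field of $u_l$ has the sign of $p_l$ if $p_l=p_{l+1}$. Otherwise it equals $\chi_l$ times the last spin of level $i-1$.

The first spin of level $i-1$ receives the input $K_i(p_1-p_2+p_3)$. Initially this is $-\xi K_i$, so the lower levels are at rest and only $p_1$ is unhappy.

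Just after $p_l$ flips, for $l\le3$, the input is $\chi_l\xi K_i$, while all lower spins equal $-\chi_l\xi$. By induction they flip to $\chi_l\xi$, and level $i$ has no unhappy spin until they finish. Then $u_l$ flips, followed by $p_{l+1}$. This proves the claim.

The numbers of steps satisfy $T_0=1$ and $T_i=3T_{i-1}+7$. The absolute row sums of the couplings are at most $3K_{r+1}\le\Lambda$. ∎

## Appendix B. Proof of Lemma 2

Put $\eta=1/(1000D)$ and $z_\omega=\ell^{-1/2}\sum_i\Pi\gamma_{i,\omega_i}$. This is a standard Gaussian vector in $\mathbb R^D$. Call $\omega$ a *hit* if $z_\omega+\ell^{-1/2}e_\omega$ lies in the ball of radius $\rho/\sqrt\ell$ about 0.

Let $\nu$ be $(2\pi)^{-D/2}$ times the volume of this ball. Inscribing a cube gives $\nu\ge(\rho/(2\sqrt{\ell D}))^D$. Hence $\mu:=(100\ell)^\ell\nu\ge100$.

*One selection.* Condition on the component of the full Gaussian vector $\gamma$ orthogonal to $z_\omega$. The map $z_\omega\mapsto z_\omega+\ell^{-1/2}e_\omega$ is then an $\eta$-Lipschitz perturbation of the identity, and so a bijection. The preimage of the ball has at least $(1+\eta)^{-D}$ times its volume and lies within distance $\rho+\eta$ of 0. Therefore
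$$\Pr[\omega\text{ is a hit}]\ge0.998\,\nu .$$

*Two selections.* Let $\omega$ and $\omega'$ agree in $j<\ell$ places. The covariance of $(z_\omega,z_{\omega'})$ has eigenvalues $1\pm j/\ell\ge1/\ell$. So $\gamma$ is the sum of a linear function of this pair, of norm at most $\sqrt\ell$, and an independent component.

Condition on that component. The joint map is then a $2\eta$-Lipschitz perturbation of the identity of $\mathbb R^{2D}$. Bounding the Gaussian density by its maximum gives
$$\Pr[\text{both are hits}]\le(1-2\eta)^{-2D}(1-j^2/\ell^2)^{-D/2}\nu^2\le1.005\cdot2^j\nu^2 .$$
Here we used $\ell^{D/2}\le2^{\ell-1}$ and
$$1-j^2/\ell^2\ge1-j/\ell\ge\ell^{-j/(\ell-1)},$$
where the last step follows from the concavity of the logarithm.

The average of $2^j$ over all pairs of selections is $(1+1/(100\ell))^\ell\le e^{0.01}$. The number $X$ of hits thus satisfies
$$\mathbb EX\ge0.998\mu,\qquad \mathbb EX^2\le\mathbb EX+1.016\mu^2.$$
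Hence $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge0.9$. ∎

## Appendix C. Proofs of Propositions 1 and 2

**Proposition 1.** Put
$$\beta=(u-x)^TAx=\frac{\sum_{j\in N}v_j^2}{\sum_{j\in N}v_j}.$$
Then $\beta\le1$, and the Cauchy–Schwarz inequality gives $\beta^2\ge\frac1n\sum_{j\in N}v_j^2$. Since $(u-x)^TA(u-x)\ge-2$,
$$g(x+t(u-x))-g(x)\ge2t\beta-2t^2 .$$
Taking $t=\beta/2$ gives the stated gain.

If $x$ and $x'$ are stationary with the same support, then $g(x)=x'^TAx=g(x')$. Values increase strictly along a run, so supports cannot repeat. ∎

**Proposition 2.** Almost surely the edge weights are positive and distinct. Suppose $i,j\in S$ are non-adjacent, and put $d=e_i-e_j$. Then $d^TAd=0$, so concavity forces $Ad$ to be constant on $S$. This constant is $(Ad)_i=0$. Hence $a_{li}=a_{lj}$ for all $l\in S$, so these entries vanish. This gives $g(x)=(Ax)_i=0$, a contradiction.

For a clique $S$, the determinant of
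$$\begin{pmatrix}A_{SS}&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}$$
is a polynomial in the weights. It is nonzero when all weights equal 1, and hence almost surely. This gives uniqueness of the stationary point and turns concavity into strict concavity.

Finally, fix $j\notin S$ and condition on the weights inside $S$. If $j$ has a neighbor in $S$, then $v_j(x^S)$ has a density. Otherwise $v_j(x^S)=-g(x^S)<0$. There are finitely many pairs $(S,j)$. ∎

## Appendix D. Proof of Proposition 3

Subsets of concave cliques are concave cliques. It therefore suffices to treat one clique $\{1,\dots,k\}$ and take a union bound. Put $p=k-1$ and $h=k(k-1)/2$. Following Schoenberg [17], define
$$P_{ij}=\tfrac12(a_{1i}+a_{1j}-a_{ij}),\qquad 2\le i,j\le k.$$
For $d=\sum_{i\ge2}z_i(e_i-e_1)$ we have $d^TAd=-2z^TPz$. So concavity implies $P\succeq0$. Also $\operatorname{tr}P\le p$.

Integrating over the entries on and above the diagonal, the multivariate gamma integral [16, §2.1] gives
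$$\int_{P\succeq0}e^{-\operatorname{tr}P}\,dP=\pi^{p(p-1)/4}\prod_{i=1}^p\Gamma\Big(\frac{i+1}2\Big)\le(\pi k)^{h/2}.$$
Consequently
$$\operatorname{vol}\{P\succeq0:\operatorname{tr}P\le p\}\le e^{h}\int_{P\succeq0}e^{-(k/2)\operatorname{tr}P}\,dP\le\Big(\frac{2e\sqrt\pi}{\sqrt k}\Big)^h .$$

The linear map from $P$ back to the weights multiplies volume by at most $2^h$. The joint density of the weights is at most $\phi^h$. Since $4e\sqrt\pi<20$, the result follows. ∎

## Appendix E. Proof of Proposition 4

As in [8], we exclude slow stretches by a union bound over short certificates. A *candidate* consists of

- a nonempty set $S$ with $|S|\le k$;
- distinct vertices $j_1,\dots,j_w\notin S$;
- cliques $S_i\subseteq S\cup\{j_1,\dots,j_{i-1}\}$ with $|S\setminus S_i|\le w$, for $i\le w$.

A set of size at most $k$ has at most $(ek/w)^w$ subsets of size at most $w$. So each $S_i$ can be chosen in at most $H$ ways, and there are at most $n^k(nH)^w$ candidates.

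A candidate is a *witness* if each $S_i$ supports a subgraph mode $x^{S_i}$ with
$$g(x^{S_i})\ge\tau,\qquad 0<v_{j_i}(x^{S_i})\le\varepsilon .$$

*Witnesses are unlikely.* Fix a candidate, and condition on all weights inside $S\cup\{j_1,\dots,j_{i-1}\}$. This determines $x^{S_i}$ and the first $i-1$ conditions.

The vertex $j_i$ can be a violator only if its neighbors have total mass greater than $\tau$ in $x^{S_i}$. One of them then has mass at least $\tau/n$. The weight of its edge to $j_i$ has not been exposed, so the $i$th condition has conditional probability at most $\phi\varepsilon n/\tau$. A witness therefore exists with probability at most
$$n^k\big(n^2H\phi\varepsilon/\tau\big)^w=n^{-k}.$$

*A slow stretch contains a witness.* Let $U_0,\dots,U_{kH}$ be the supports along a stretch as in the statement. Suppose that every round gains at most $\varepsilon^2/(2n)$. By Proposition 1, each entering vertex has residual in $(0,\varepsilon]$ just before it enters.

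There is $t\le(k-1)H$ with $|U_{t'}|\ge|U_t|$ for all $t\le t'\le t+H$. To find it, start at $t=0$, and jump to a smaller support whenever the condition fails. There are at most $k-1$ jumps, each of length at most $H$.

Put $S=U_t$. Call a vertex *fresh* if it lies outside $S$ and appears in one of $U_{t+1},\dots,U_{t+H}$. By the choice of $t$, a support in this range with fewer than $w$ fresh vertices misses fewer than $w$ vertices of $S$.

If there were fewer than $w$ fresh vertices in total, the $H+1$ supports $U_t,\dots,U_{t+H}$ would lie among at most $H$ sets. This contradicts Proposition 1.

So let $j_1,\dots,j_w$ be the first $w$ fresh vertices in order of appearance, breaking ties arbitrarily. Let $S_i$ be the support just before $j_i$ first appears after time $t$. By Proposition 2 these supports are cliques, and the data form a witness. ∎

## Appendix F. Proof of Proposition 5

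*Coarse estimate.* Let $x$ be stationary and supported on $R\cup W$. Since $x^TM^0x\ge1/n$, condition 1) gives $x^TMx\ge1/(2n)$. Hence $\|y\|_1\le2n$.

On the support we have $(My)_j=1$. So each class that meets the support has $y$-mass within $1/(5n)$ of 1. Summing gives
$$\big|\,\|y\|_1-\#\{\text{classes meeting }\sigma(x)\}\,\big|\le0.2 .\tag{4}$$
By (1), a stationary point that misses a class has smaller value than every $x(s)$.

*Fine estimate.* Fix a state $s$ and a spin $i$ with $h_i(s)\ne0$. Let $x$ be stationary with
$$S(s)\subseteq\sigma(x)\subseteq S(s)\cup\{(i,-s_i)\}.$$
Put $\delta=2^{-q}$, and note that $\delta\le\theta/(20m)$ for $r\ge3$. Put $z=(a/b)y_W$, and let $z_j$ be its total mass on the $j$th pair. Then $z_j\le4$. By (2) and condition 2),
$$b^{-1}(My-\mathbf 1)_W=M^*z-\mathbf 1+f,\qquad \|f\|_\infty\le6m\delta .$$

The row of a support vertex in the $j$th pair gives $|z_j-1|\le4\theta\Lambda+6m\delta$. Subtracting the two rows of the $i$th pair gives
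$$\frac{(My)_{(i,-s_i)}-1}{2b\theta}=s_i\sum_jc_{ij}s_jz_j+f',\qquad |f'|\le\frac{6m\delta}{\theta}.$$
The right side differs from the nonzero integer $s_ih_i(s)$ by at most
$$\Lambda(4\theta\Lambda+6m\delta)+6m\delta/\theta<1 .$$
By (1), the residual of $(i,-s_i)$ is therefore nonzero. It is positive exactly when spin $i$ is unhappy.

*One round.* Let $s=s^t$ with $t<T$, and let $i$ be its unhappy spin. By the fine estimate and condition 3), the only violator of $x(s)$ is $(i,-s_i)$. Put $U=S(s)\cup\{(i,-s_i)\}$.

A stationary point supported in $U$ with value greater than $g(x(s))$ must meet every class. Its support is thus $S(s^t)$, $S(s^{t+1})$ or $U$. The first gives $x(s)$ itself. The last is impossible, because the residual of $(i,-s_i)$ cannot vanish. So the point is $x(s^{t+1})$.

This applies to the next mode of any run. It also applies to every accumulation point of the Replicator Dynamics after the expansion, which proves convergence. ∎

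## Appendix G. Proof of Proposition 6

*Construction.* Put
$$\ell=2q^3,\quad \alpha=n^{-3},\quad \beta=n^{-12},\quad a=1-\ell\alpha^2,\quad b=1-\ell\alpha .$$
Besides $W$, take $\ell$ groups, each consisting of $100\ell$ blocks. A block has $q+1$ vertices, labelled by $W\cup\{0\}$. This gives $n$ vertices in all.

Each block receives a $(q+1)\times q$ matrix $\gamma$ of independent standard Gaussian entries. Define a symmetric matrix $\bar M$ with unit diagonal and the following off-diagonal entries:

- $aM^*_{ij}$ between distinct $i,j\in W$;
- $\alpha\mathbb 1[i=j]+\beta\gamma_{ij}$ between the vertex labelled $i$ in a block and $j\in W$;
- $1/2$ between vertices in different blocks of the same group;
- $0$ otherwise.

Let $\bar A=(\mathbf 1\mathbf 1^T-\bar M)/2$. Then $M=\bar M+\Xi$, where $\Xi=-2Z$ has entries bounded by $\zeta=2n^{-22}$.

Call the Gaussian data *bounded* if all its entries lie in $[-n,n]$. This has probability at least $0.9$. For bounded data the entries of $M$ lie in $[-1,1]$, because $1-a>\zeta$. So $A$ is an affinity matrix.

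*Linearization.* Fix a value of $Z$. A selection $\omega$ picks one block from each group. Let $R$ be the union of the selected blocks. Then
$$M_{RR}=I+\Xi_{RR},\qquad M_{WW}=aM^*+\ell\alpha^2I+\Xi_{WW},$$
$$Y:=M_{RW}=Y_0+\Xi_{RW},\qquad Y_0=\alpha F+\beta G.$$
Here $G$ stacks the selected matrices $\gamma$. The incidence matrix $F$ of the labels satisfies $F^TF=\ell I$ and $F^T\mathbf 1=\ell\mathbf 1$. With $Q=M_{RR}^{-1}$,
$$aM^*-M^R=\alpha\beta(F^TG+G^TF)+E_1,\qquad b\mathbf 1-b^R=\beta G^T\mathbf 1+E_2,$$
where
$$E_1=\beta^2G^TG-\Xi_{WW}+Y^T(Q-I)Y+Y^T\Xi_{RW}+\Xi_{RW}^TY_0,$$
$$E_2=Y^T(Q-I)\mathbf 1+\Xi_{RW}^T\mathbf 1 .$$

We use Frobenius norms. For bounded data,
$$\|G\|\le n^2,\qquad \|Y\|,\|Y_0\|\le1,\qquad \|\Xi\|\le n\zeta,\qquad \|Q-I\|\le2n\zeta.$$
As a function of $G$, the term $E_1$ thus has norm and Lipschitz constant at most $\beta^2n^4+5n\zeta$. The corresponding bound for $E_2$ is $3n^2\zeta$. Therefore
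$$\Big(\frac{aM^*-M^R}{\alpha\beta},\ \frac{b\mathbf 1-b^R}{\beta}\Big)=\sum_{\text{selected blocks}}\mathcal T\gamma+E_\omega,\tag{5}$$
where $E_\omega$ has norm and Lipschitz constant at most $2n^{-5}$, and
$$\mathcal T\gamma=(\gamma_W+\gamma_W^T,\ \gamma^T\mathbf 1).$$
Here $\gamma_W$ consists of the rows labelled by $W$. Extend $E_\omega$ to all data by clipping each entry to $[-n,n]$. This preserves both bounds.

*Cancellation.* The map $\mathcal T$ takes values in the space of pairs $(X,z)$ with $X$ symmetric. This space has dimension $D=q(q+3)/2\le q^2$. A right inverse is obtained by taking $\gamma_W=X/2$ and row 0 equal to $(z-X\mathbf 1/2)^T$.

Both $\mathcal T$ and this right inverse have operator norm at most $q$. Hence $\mathcal S=(\mathcal T\mathcal T^T)^{-1/2}$ and its inverse have operator norm at most $q$, and $\Pi=\mathcal S\mathcal T$ has orthonormal rows.

Apply Lemma 2 with $e_\omega=\mathcal SE_\omega$ and $\rho=2^{-q}/q$. Its hypotheses hold for large $q$, because $2qn^{-5}\le1/(1000D)$ and
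$$D\log_2\big(2\sqrt{\ell D}/\rho\big)\le q^3+O(q^2\log q)\le\ell-1.$$

So, with probability at least $0.8$, the data is bounded and the left side of (5) has norm at most $2^{-q}$ for some $\omega$. Condition 2) then holds.

This is true for every fixed $Z$. By Fubini's theorem, some bounded choice of the Gaussian data succeeds with probability at least $0.8$ over $Z$. We fix that choice.

*The other conditions.* Let $M^*$ be the matrix (3). On $R\cup W$, the entries of $M-M^0$ are bounded by
$$\alpha+\beta n+\ell\alpha^2+\theta\Lambda+\zeta\le\frac1{10n^2}$$
for large $r$. This gives condition 1).

Every unselected vertex has entries at least $1/2-\zeta$ toward the $q+1$ selected vertices of its own group. Its other entries are at least $-\beta n-\zeta$. For the vector $y$ of any $x(s)$, the coarse estimate of Appendix F gives
$$(My)_j\ge0.9\,(q+1)(1/2-\zeta)-2n(\beta n+\zeta)>1$$
at every unselected vertex $j$. By (1), such a vertex is not a violator. This gives condition 3). ∎
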